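# Nonlinear Input-Output Equilibrium Needs About n^{1/4} Matrix by Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak showed that the Extra Pseudo-Gradient method finds the Nonlinear Input-Output Equilibrium (NIOE) of an economy with $n$ goods, to relative accuracy $\varepsilon$, with $O(\sqrt n\,K)$ matrix by vector products. Here the column sums of the consumption matrix are at most one, the cost and consumption operators are componentwise Lipschitz and strongly monotone with modulus $\gamma\le1$, and $K=\gamma^{-1}\ln\varepsilon^{-1}$.

We determine how far this count can be reduced when the matrix and its transpose are accessible only through such products. Let $\varepsilon$ be below an absolute constant and let $K\le\sqrt n$.

First, for methods built from products, operator values, projections and linear combinations, the optimal count is $\Theta(n^{1/3}K^{2/3})$.

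Second, every deterministic method needs $\Omega(n^{1/4}K^{1/2})$ products, and every randomized method needs $\Omega((n/\ln n)^{1/4}K^{1/2})$. This holds even for known affine cost and consumption operators.

Third, a deterministic method that begins by probing the matrix with prices unrelated to the iterates needs only $O((n\ln n)^{1/4}K^{1/2})$ products. So the optimal exponent of $n$ is $1/4$, and methods of the first kind cannot attain it.

## 1. Introduction

In Leontief's input-output (IO) model a non-negative $n\times n$ matrix $A$ describes the technology. The vector $Ax$ lists the inputs needed for the output $x$, and $A^T\lambda$ lists the unit costs of inputs under the prices $\lambda$.

Polyak [17] let the production cost $p(x)$ depend on the output and the consumption $c(\lambda)$ depend on the prices. His Nonlinear Input-Output Equilibrium is the point $y^*=(x^*;\lambda^*)$ of $\Omega=\mathbb R^n_+\times\mathbb R^n_+$ that solves the variational inequality (VI)

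$$(g(y^*),y-y^*)\le0\quad\forall y\in\Omega,\qquad g(y)=\big((I-A)^T\lambda-p(x);\ c(\lambda)-(I-A)x\big).\tag{1.1}$$

His Pseudo-Gradient Projection (PGP) method and his Extra Pseudo-Gradient (EPG) method, which applies Korpelevich's scheme [12], use $A$ only through products with vectors. EPG needs $O(LK)$ products, where $L$ is the Lipschitz constant of $g$, $\gamma$ is its modulus of strong monotonicity, and

$$K=\gamma^{-1}\ln\varepsilon^{-1}.$$

The estimate $L=O(\sqrt n)$ of [17] then gives $O(\sqrt n\,K)$ products. This count underlies the final bound $O(n^{2.5}\ln\varepsilon^{-1})$ of that paper.

We ask how many products are necessary. For matrices with column sums at most one, $0<\gamma\le1$, small $\varepsilon$ and $K\le\sqrt n$, the answer up to absolute constants is as follows (Theorem 6).

| Methods | Lower bound | Upper bound |
|---|---|---|
| projection type (including PGP and EPG) | $n^{1/3}K^{2/3}$ | $n^{1/3}K^{2/3}$ |
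| all deterministic | $n^{1/4}K^{1/2}$ | $(n\ln n)^{1/4}K^{1/2}$ |
| all randomized | $(n/\ln n)^{1/4}K^{1/2}$ | $(n\ln n)^{1/4}K^{1/2}$ |

For deterministic methods we also treat an additional bound on the row sums. All these results count products with $A$ and $A^T$. They do not bound the arithmetic cost when the entries of $A$ can be read directly.

The exponent $1/4$ arises as follows. To withstand $N$ products, the unknown part of a column has to be spread over about $N$ entries. Non-negativity and the column bound limit these entries to about $1/N$. With $n$ such columns one can hide $N$ singular values of size $\sqrt n/N$, and these cost about $K\sqrt n/N$ products. Equating this with $N$ gives $N=n^{1/4}K^{1/2}$.

The closest upper bound is due to Karmarkar, O'Carroll and Sidford [8] (see also [9], [13]). They solve Euclidean composite games to gap $\epsilon$ with $O(\|A\|_F^{2/3}\epsilon^{-2/3})$ products, which is nearly optimal in terms of the Frobenius norm. A consumption matrix can have $\|A\|_F$ of order $\sqrt n$, so their approach leads to $n^{1/3}$. We reach $n^{1/4}$ by combining their model updates with the width theorem of Kashin [10] and Garnaev and Gluskin [6]. For recovery of sparse matrices from products see [2], [14].

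Deterministic lower bounds for bilinear problems rest on adaptively rotated chains (see [15], [16], and [11] for games with bounded entries). Randomized lower bounds were obtained in [3], [4], [5], [18], [21]. These works impose neither non-negativity nor a bound on column sums. Our randomized construction also needs the dependence on $\ln\varepsilon^{-1}$ in a dimension proportional to $N$, whereas the two-sided bounds of [5] and [18] use much larger dimensions. We therefore prove the required estimate directly.

Section 2 defines the problems and the methods. Section 3 constructs the hard economies. Sections 4 and 5 prove the lower bounds, and Section 6 proves the upper bounds and derives the complexity. The Appendix treats an auxiliary subproblem.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes positive absolute constants, which may differ between occurrences.

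Let $n\ge2$, $1\le r\le n$ and $0<\gamma\le1$. A problem consists of the following data.

(1) A non-negative, indecomposable, productive matrix $A$ with

$$\max_j\sum_i a_{ij}\le1,\qquad\max_i\sum_j a_{ij}\le r.\tag{2.1}$$

(2) Lipschitz operators $p,c:\mathbb R^n_+\to\mathbb R^n$ such that $p$ and $-c$ are strongly monotone with modulus $\gamma$.

(3) A starting point $y_0=(x_0;\lambda_0)\in\Omega$.

The column bound is the usual normalization in value units, and it is all that the estimate $\|I-A\|\le2\sqrt n$ in [17, (7.7)] needs. Our main case is $r=n$, where the row bound imposes nothing. The case $r=1$ corresponds to imposing both inequalities of [17, (7.1)].

A strongly decreasing $c$ cannot be non-negative on all of $\mathbb R^n_+$, so we do not require this. In our examples $p$ is non-negative everywhere and $c$ is positive near $\lambda^*$.

The VI (1.1) has a unique solution, and

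$$(g(y),y^*-y)\ge\gamma\|y-y^*\|^2\quad\forall y\in\Omega\tag{2.2}$$

(see [17, Theorem 4 and (6.3)]). A point $\hat y$ has **accuracy** $\varepsilon$ if $\|\hat y-y^*\|\le\varepsilon\|y_0-y^*\|$.

A **method** knows $n,r,\gamma,p,c,y_0$. It learns about $A$ only by requesting products $Av$ or $A^Tv$ for adaptively chosen $v\in\mathbb R^n$. We extend it arbitrarily to sequences of answers that no problem produces.

A method is of **projection type** if it generates a finite list of vectors that starts with $x_0,\lambda_0$, and outputs two vectors from the list. Each new vector must be a linear combination of earlier ones, or one of

$$[v]_+,\quad p(v),\quad c(v),\quad Av,\quad A^Tv$$

for an earlier $v$ (with $v\ge0$ for $p$ and $c$). The coefficients may depend on everything computed so far. This class contains PGP and EPG with any step lengths, momentum, averaging or restarts.

Let $\varepsilon_N^{\rm det}(r)$ be the infimum of the accuracies that a deterministic method can guarantee on all problems with $N$ products. For $r=n$, define $\varepsilon_N^{\rm pr}$ in the same way for projection type methods, and $\varepsilon_N^{\rm ran}$ for randomized methods that succeed on each problem with probability at least $2/3$.

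We will use the following known result.

**Theorem 1 (Kashin [10], Garnaev and Gluskin [6]).** *There is an absolute constant $C_0$ such that for all $1\le m\le n$ some $m\times n$ matrix $\Psi$ satisfies*

$$\|v\|\le C_0\sqrt{\frac{1+\ln(n/m)}{m}}\ \|v\|_1\quad\text{whenever }\Psi v=0.$$

## 3. Hard economies

Put $\mu=2\gamma$. For $E\in\mathbb C^{a\times b}$ and a unit vector $e\in\mathbb C^a$ consider the system

$$\mu u+Ev=e,\qquad\mu v-E^*u=0.\tag{3.1}$$

The operator $H(u,v)=(Ev,-E^*u)$ is skew-Hermitian. Hence (3.1) has a unique solution, and $\|(u,v)\|\le1/\mu$.

The first lemma turns (3.1) into an economy. Each complex coordinate is represented by three goods, which makes the matrix non-negative. The operators $p$ and $c$ are chosen to cancel the identity in $I-A$.

**Lemma 1.** *Let $3(a+b)\le n$. Let $Z$ be a non-negative $a\times b$ matrix with column sums at most $1/8$ and row sums at most $r/8$, and let $e\in\mathbb C^a$ be a unit vector. There are affine 2-Lipschitz operators $p,c$, a point $y_0$, and matrices $A(E)$, $E\in\mathbb C^{a\times b}$, with the following properties.*

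*(1) A product with $A(E)$ or $A(E)^T$ can be computed from one product with $E$ or $E^*$.*

*(2) If $|E_{ij}|\le Z_{ij}$ for all $i,j$, then $(A(E),p,c,y_0)$ is a problem in the sense of Section 2. The matrix $A(E)$ is positive with column sums at most $1/2$. Moreover $p\ge0$, $y^*>0$ and $c(\lambda^*)>0$.*

*(3) In this case $y^*=y_0+\Theta(u,v)$, where $(u,v)$ solves (3.1) and $\Theta$ is a positive multiple of a real-linear isometry that does not depend on $E$.*

**Proof.** Let $\theta=\exp(2\pi \mathrm i/3)$. The map

$$\iota(z)=\sqrt{2/3}\,\big(\operatorname{Re}z,\ \operatorname{Re}(z\theta),\ \operatorname{Re}(z\theta^2)\big)$$

is an isometry of $\mathbb C$ onto the plane orthogonal to $\mathbf 1$ in $\mathbb R^3$. For $\kappa\in\mathbb R$ and $\zeta\in\mathbb C$ let $B(\kappa,\zeta)$ be the $3\times3$ matrix with entries $\frac13\big(\kappa+2\operatorname{Re}(\zeta\theta^{j-l})\big)$. Direct computation gives

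$$B(\kappa,\zeta)\mathbf 1=\kappa\mathbf 1,\qquad B(\kappa,\zeta)\iota(z)=\iota(\zeta z),\qquad B(\kappa,\zeta)^T=B(\kappa,\bar\zeta).$$

This matrix is non-negative when $\kappa\ge2|\zeta|$.

Select $a+b$ disjoint triples of goods. Form $A(E)$ from $\frac1{4n}\mathbf 1\mathbf 1^T$ by adding $B(2Z_{ij},E_{ij})$ in the rows of triple $i$ and the columns of triple $a+j$, for all $i\le a$ and $j\le b$. If $|E_{ij}|\le Z_{ij}$, this matrix is positive, its column sums are at most $1/2$, and its row sums are at most $r/2$. In particular it is indecomposable and productive.

Apply $\iota$ triple by triple and put $X=\iota(\mathbb C^a\times\mathbb C^b)\subset\mathbb R^n$. Its orthogonal complement $X^\perp$ consists of the vectors that are constant on each triple. Both subspaces are invariant under $A(E)$ and $A(E)^T$. On $X^\perp$ their action does not depend on $E$, and on $X$ it is

$$A(E)\,\iota(u,v)=\iota(Ev,0),\qquad A(E)^T\iota(u,v)=\iota(0,E^*u).\tag{3.2}$$

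This proves (1).

Let $\omega=\gamma+\mathrm i\sqrt{1-\gamma^2}$, so that $|\omega|=1$ and $\omega+\bar\omega=\mu$. Let $W$ be block diagonal, equal to $B(2,\omega)$ on each triple and to $2$ on each remaining good. It is non-negative, and it acts as $2$ on $X^\perp$ and as $\omega$ on $X$. Hence $\|W\|=2$ and $(Wx,x)\ge\gamma\|x\|^2$. With $\delta=\gamma/10$ define

$$x_0=(I-A(0))^{-1}\mathbf 1,\qquad\lambda_0=2(I-A(0)^T)^{-1}x_0,$$

$$p(x)=Wx,\qquad c(\lambda)=\mathbf 1+\delta\,\iota(e,0)-W(\lambda-\lambda_0),$$

$$\Theta(u,v)=\delta\big(\iota(\bar\omega u,-v);\ \iota(u,\bar\omega v)\big).$$

The vectors $x_0,\lambda_0$ lie in $X^\perp$, and their entries are at least $1$. From (3.2) we obtain

$$g\big(y_0+\Theta(u,v)\big)=\delta\big(\iota(0,\ \mu v-E^*u);\ \iota(e-\mu u-Ev,\ 0)\big).$$

This vanishes at the solution of (3.1). There both components of $\Theta(u,v)$ have norm at most $\delta/\mu=1/20$. So $y_0+\Theta(u,v)$ is positive and equals $y^*$. Finally, each entry of $c(\lambda^*)$ is at least $1-1/10-2/20>0$. □

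Given an output $\hat y$, project $\hat y-y_0$ orthogonally on the range of $\Theta$ and apply $\Theta^{-1}$. If $\hat y$ has accuracy $\varepsilon$, this yields the solution of (3.1) with relative error at most $\varepsilon$. It therefore suffices to prove lower bounds for (3.1) under the constraint $|E_{ij}|\le Z_{ij}$, with $Z$ and $e$ fixed in advance.

For deterministic methods we use a chain. Let $w_0=e,w_1,\dots,w_{2k-1}$ be orthonormal vectors of $\mathbb C^a\times\mathbb C^b$, with the even ones in the first factor and the odd ones in the second. Put $w_{-1}=w_{2k}=0$ and, for $s>0$,

$$E=s\sum_{j=0}^{k-1}w_{2j}(w_{2j+1}-w_{2j-1})^*.\tag{3.3}$$

Then $Hw_t=s(w_{t-1}-w_{t+1})$ for $0\le t<2k$, and $H$ vanishes on the orthogonal complement of the chain.

**Lemma 2.** *Let $z=(u,v)$ solve (3.1) with the matrix (3.3). If $\hat z$ is orthogonal to $w_k,\dots,w_{2k-1}$, then*

$$\|\hat z-z\|\ge\tfrac12(1+\mu/s)^{-2k}\|z\|.$$

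**Proof.** We have $z=\sum_t z_tw_t$, where $z_{2k}=0$ and

$$z_{t-1}=z_{t+1}+(\mu/s)z_t,\qquad1\le t\le2k-1.$$

Since $z\ne0$, the number $\alpha=z_{2k-1}$ is not zero. Backward induction gives $0\le z_t/\alpha\le(1+\mu/s)^{2k-1-t}$ for all $t<2k$, and $z_t/\alpha\ge1$ for odd $t$. Thus $\|z\|^2\le2k(1+\mu/s)^{4k}|\alpha|^2$. There are at least $k/2$ odd indices in $[k,2k-1]$, so $\|\hat z-z\|^2\ge k|\alpha|^2/2$. □

## 4. Lower bounds for deterministic methods

Against projection type methods a fixed sparse chain is enough.

**Theorem 2.** *For $1\le N\le n/12$,*

$$\varepsilon^{\rm pr}_N\ge\tfrac12\big(1+C\gamma\sqrt{N/n}\big)^{-4N}.\tag{4.1}$$

**Proof.** Let $k=N+1$, $h=\lfloor n/(6k)\rfloor$, $a=k$ and $b=kh$. Let $w_0,w_2,\dots$ be the coordinate vectors of $\mathbb C^a$. Let $w_1,w_3,\dots$ be the normalized indicators of $k$ disjoint groups of $h$ coordinates of $\mathbb C^b$. Take $s=\sqrt h/16$ in (3.3) and $Z_{ij}=|E_{ij}|$. The column sums of $Z$ are at most $1/8$ and its row sums are at most $h/8$, so Lemma 1 applies.

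Let $X_t$ be the space of vectors that are constant on each triple, except possibly on the triples that correspond to the supports of $w_0,\dots,w_t$. Then $x_0,\lambda_0\in X_0$. The maps $[\cdot]_+$, $p$ and $c$ preserve $X_t$. By (3.2) and (3.3), both $A(E)$ and $A(E)^T$ map $X_t$ into $X_{t+1}$.

After $N$ products the output lies in $X_N\times X_N$. The corresponding $\hat z$ is orthogonal to $w_k,\dots,w_{2k-1}$, and Lemma 2 gives (4.1). □

An arbitrary method can uncover a sparse chain quickly. We therefore spread the chain over many coordinates and choose it in response to the method.

**Theorem 3.** *Let $b_N=\max\{r^{-1/2},N/\sqrt n\}$. For $1\le N\le\sqrt n/14$,*

$$\varepsilon_N^{\rm det}(r)\ge\tfrac12(1+C\gamma b_N)^{-4N}.\tag{4.2}$$

*For all $1\le N\le n/96$ the same bound holds with $b_N\sqrt{\ln n}$ in place of $b_N$.*

**Proof.** Let $k=N+1$. Let $J$ and $h$ be positive integers with $h\le r$ and $48kJh\le n$, to be specified below. Take $a=8kJ$ and $b=8khJ$. Divide the coordinates of $\mathbb C^a$ into $J$ blocks of size $8k$, and those of $\mathbb C^b$ into $J$ blocks of size $8kh$, numbering the blocks from zero. Put $m=\lceil k/J\rceil$. The vectors $w_{2j}$ and $w_{2j+1}$ will be real and supported in block number $\lfloor j/m\rfloor$ of their respective spaces.

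Suppose at most $4k$ real homogeneous linear equations are imposed on a block of size $d\ge8k$. Intersect their solution space with $[-1,1]^d$. A vertex of this polytope has at least $d-4k\ge d/2$ coordinates equal to $\pm1$. So the equations have a unit solution $w$ with

$$\|w\|_\infty\le\sqrt{2/d}.\tag{4.3}$$

Fix $e=w_0$ satisfying (4.3). By Lemma 1 the requests of the method reduce to products $Hq_1,\dots,Hq_N$. Denote its output by $q_{N+1}=\hat z$.

For $t=1,\dots,2k-1$, choose $w_t$ in its block, satisfying (4.3) and orthogonal to $w_0,\dots,w_{t-1}$ and to all $q_j$ with $j\le\min\{t,N+1\}$. This imposes fewer than $4k$ real equations. Immediately multiply $w_t$ by an independent random sign.

The vector $q_t$ is orthogonal to every $w_j$ with $j\ge t$. Hence $Hq_t$ depends only on $q_t,w_0,\dots,w_t$ and can be returned at step $t$. All answers agree with the final matrix (3.3), and $\hat z$ satisfies the assumption of Lemma 2.

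It remains to specify $s$ and $Z$. The matrix $E$ vanishes outside the blocks $(l,l)$ and $(l,l-1)$. Each entry is a sum of at most $2m$ terms, each of modulus at most $s/(4k\sqrt h)$. For a parameter $\beta>0$ put

$$s=\frac{\sqrt h}{32\beta},\qquad Z_{ij}=\frac{\beta s}{4k\sqrt h}=\frac1{128k}$$

on these blocks, and $Z_{ij}=0$ elsewhere. The column sums of $Z$ are at most $1/8$ and its row sums are at most $h/8$.

If $n\ge48k^2$, which holds when $N\le\sqrt n/14$, take

$$J=k,\qquad h=\big\lfloor\min\{r,\ n/(48k^2)\}\big\rfloor,\qquad\beta=2.$$

Then $m=1$, so $|E_{ij}|\le Z_{ij}$ for every choice of signs. Also $1/s\le Cb_N$.

If $48k\le n<48k^2$, take

$$J=\lfloor n/(48k)\rfloor,\qquad h=1,\qquad\beta=\sqrt{8m\ln n}.$$

Then $m\le192k^2/n$, so $1/s\le Cb_N\sqrt{\ln n}$. The term of (3.3) that involves $w_{t-1}$ and $w_t$ has conditional mean zero because of the sign of $w_t$. By the Azuma-Hoeffding inequality,

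$$\mathbb P(|E_{ij}|>Z_{ij})\le2\exp\big(-\beta^2/(4m)\big)=2n^{-2}.$$

Since $ab\le n^2/36$, some choice of signs gives $|E_{ij}|\le Z_{ij}$ for all $i,j$.

In both cases Lemmas 1 and 2 complete the proof, because $2k\le4N$. □

## 5. Lower bound for randomized methods

A chain cannot be chosen in response to a randomized method, so we use a random unitary matrix instead. Its order must be proportional to $N$, since a larger order would force a smaller $s$ through the column bound.

For a bounded random variable $Y\ge0$ let $\Gamma(Y)=\exp\mathbb E\ln Y$ be its geometric mean. It is multiplicative. It is also superadditive, as one sees by applying $\Gamma\le\mathbb E$ to $Y/(Y+Y')$ and $Y'/(Y+Y')$.

**Lemma 3.** *Let $k=8N$ and let $Q$ be a Haar distributed unitary matrix of order $k$. Let $e$ be a unit vector, $0<\rho<1$ and $z=(I-\rho Q)^{-1}e$. If a deterministic method computes a bounded estimate $\hat z$ from $N$ products with $Q$ or $Q^*$, then*

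$$\Gamma(\|z-\hat z\|^2)\ge\exp(-2)\,N\rho^{8N}.\tag{5.1}$$

**Proof.** After $t$ products, the method knows $Q$ on a subspace $S_t$ with image $S_t'=QS_t$. We may assume that each request is a unit vector orthogonal to $S_t$ (for $Q$) or to $S_t'$ (for $Q^*$). Then $\dim S_t=t$. After step $N$ we continue with further products with $Q$, until $t=k$.

Let $P_t$ be the orthogonal projector on $S_t^\perp$. Put

$$Q_t=Q(I-P_t),\qquad M_t=(I-\rho Q_t)^{-1},\qquad z_t=M_te,\qquad\varphi_t=P_tz_t,\qquad d=k-t.$$

Thus $\varphi_0=e$ and $z_k=z$.

Given the first $t$ answers, the restriction of $Q$ to $S_t^\perp$ is a uniformly distributed isometry onto $S_t'^\perp$. This follows by induction from the invariance of Haar measure (compare [5, Theorem 3.1]). Hence $Q_{t+1}=Q_t+wv^*$ with unit vectors $v\in S_t^\perp$ and $w\in S_t'^\perp$. One of them is the request, and the other is conditionally uniform on its sphere.

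If $w$ is uniform on the unit sphere of $\mathbb C^d$ and $\Pi$ is an orthogonal projector of rank $d-j$, then $\|\Pi w\|^2$ has the distribution Beta$(d-j,j)$. Therefore

$$\mathbb E\ln\|\Pi w\|^2=-\sum_{i=d-j}^{d-1}\frac1i\ge-\frac j{d-j}.\tag{5.2}$$

*Step 1. Averaging over a phase.* The conditional distribution of $wv^*$ is invariant under multiplication by $\zeta$ with $|\zeta|=1$, and this multiplication does not change $P_{t+1}$. With $\zeta wv^*$ in place of $wv^*$, the Sherman-Morrison formula gives

$$z_{t+1}=z_t+\frac{\zeta\rho(v^*\varphi_t)M_tw}{1-\zeta\alpha},\qquad\alpha=\rho\,v^*M_tw.\tag{5.3}$$

Here $|\alpha|<1$, because $I-\rho(Q_t+\zeta wv^*)$ is invertible for all $|\zeta|\le1$.

For any vectors $x,q$ and any orthogonal projector $\Pi$ with $\Pi x=0$ we have

$$\operatorname*{mean}_{|\zeta|=1}\ \ln\Big\|x+\frac{\zeta q}{1-\zeta\alpha}\Big\|^2\ge\ln\big(\|x\|^2+\|\Pi q\|^2\big).\tag{5.4}$$

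Indeed, $\ln|1-\zeta\alpha|$ has mean zero, so we may multiply the vector by $1-\zeta\alpha$. On the unit circle its squared norm then equals

$$\|x+\zeta(I-\Pi)(q-\alpha x)\|^2+\|\Pi q\|^2.$$

This expression is the squared norm of a holomorphic vector function of $\zeta$. Its logarithm is subharmonic, and comparison with $\zeta=0$ gives (5.4).

*Step 2. A determinant.* Let $T_t:S_t'^\perp\to S_t^\perp$ be the restriction of $P_tM_t$. For $w\in S_t'^\perp$ and $y=M_tw$, the decomposition $y=w+\rho Q_ty$ is orthogonal. It follows that

$$\|P_ty\|^2=\|w\|^2-(1-\rho^2)\|(I-P_t)y\|^2,$$

so $\|T_t\|\le1$.

By Jacobi's formula for complementary minors, $|\det T_t|\,|\det(I-\rho Q_t)|$ is the modulus of the determinant of the block of $I-\rho Q_t$ from $S_t$ to $S_t'$. Composing this block with the isometry $Q_t^*:S_t'\to S_t$ gives the restriction of $Q_t^*-\rho I$ to $S_t$. Since the range of $Q_t^*$ is $S_t$, we obtain

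$$|\det T_t|=\rho^{\,t-k}\,\frac{|\det(\rho I-Q_t)|}{|\det(I-\rho Q_t)|}.$$

When $Q_t$ is replaced by $Q_t+\zeta wv^*$, both determinants are affine in $\zeta$, and the denominator has no zero in the closed unit disc. Averaging over $\zeta$ gives $\mathbb E\ln|\det T_{t+1}|\ge\mathbb E\ln|\det T_t|+\ln\rho$. As $T_0=I$,

$$\mathbb E\ln|\det T_t|\ge t\ln\rho.\tag{5.5}$$

*Step 3. The decay of $\varphi_t$.* Let $t<2N$, and write $\mathbb E_t$ for expectation given the first $t$ answers. We claim that

$$\mathbb E_t\ln\|\varphi_{t+1}\|^2\ge\ln\|\varphi_t\|^2+2\ln\rho+\frac{2}{d-2}\big(\ln|\det T_t|-1\big).\tag{5.6}$$

Multiply (5.3) by $P_{t+1}$ and use (5.4) with $x=P_{t+1}\varphi_t$.

If the request is a product with $Q^*$, then $v$ is uniform. Taking $\Pi=0$ and using (5.2), we obtain the lower bound $\ln\|\varphi_t\|^2-1/(d-1)$. This implies (5.6).

If the request is a product with $Q$, then $v$ is fixed and $w$ is uniform. Let $\Pi$ project on a subspace of $S_t^\perp$ of dimension $d-2$ orthogonal to $v$ and $\varphi_t$. The right side of (5.4) is then the logarithm of

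$$\|\varphi_t\|^2-|v^*\varphi_t|^2+\rho^2|v^*\varphi_t|^2\|\Pi T_tw\|^2\ \ge\ \rho^2\|\varphi_t\|^2\|\Pi T_tw\|^2.$$

Let $\sigma_1,\dots,\sigma_{d-2}$ be the leading singular values of $\Pi T_t$. By interlacing and $\|T_t\|\le1$, their product is at least $|\det T_t|$. In singular coordinates,

$$\|\Pi T_tw\|^2=\Big(\sum_{i\le d-2}|w_i|^2\Big)\sum_{i\le d-2}\pi_i\sigma_i^2,$$

where the non-negative weights $\pi_i$ sum to one and have mean $1/(d-2)$. Concavity of the logarithm and (5.2) now give (5.6).

For $t<2N$ we have $d-2\ge5N$. By (5.5) and (5.6), each step decreases $\mathbb E\ln\|\varphi_t\|^2$ by at most $4\ln\rho^{-1}+1/(2N)$. Thus

$$\Gamma(\|\varphi_t\|^2)\ge\exp(-1)\,\rho^{4t},\qquad t\le2N.\tag{5.7}$$

*Step 4. The error.* For $t\ge N$ the vector $\hat z$ is already determined. Put $D_t=\|z_t-\hat z\|^2$.

For $N\le t<2N$ choose the additional request $v=\varphi_t/\|\varphi_t\|$, which is defined almost surely by (5.7). Let $\Pi$ project on a subspace of $S_t'^\perp$ of dimension $d-1$ orthogonal to $z_t-\hat z$. Since $M_tw-w\in S_t'$, we have $\Pi M_tw=\Pi w$. Formulas (5.3) and (5.4), followed by superadditivity, (5.2) and (5.7), give

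$$\Gamma(D_{t+1})\ge\Gamma\big(D_t+\rho^2\|\varphi_t\|^2\|\Pi w\|^2\big)\ge\Gamma(D_t)+\exp(-2)\,\rho^{8N}.$$

For $t\ge2N$, inequality (5.4) with $\Pi=0$ gives $\Gamma(D_{t+1})\ge\Gamma(D_t)$. Summing up to $t=k$ proves (5.1). □

**Theorem 4.** *For $1\le N\le n/48$,*

$$\varepsilon_N^{\rm ran}\ge C^{-1}\Big(1+C\gamma N\sqrt{\tfrac{\ln n}{n}}\Big)^{-32N}.\tag{5.8}$$

**Proof.** Let $k=8N$, $h=\lfloor n/(6k)\rfloor$, $a=k$ and $b=kh$, and fix a unit vector $e\in\mathbb C^k$. Let the columns of the $b\times k$ matrix $V$ be the normalized indicators of $k$ disjoint groups of $h$ coordinates. Put

$$\beta=\sqrt{\frac{4\ln k}{k-1}},\qquad s_0=\frac{\sqrt h}{8(1+k\beta)},\qquad s=\min\{s_0,\mu N\},$$

$$E=s(I-Q)V^T,\qquad Z=s(I+\beta\mathbf 1\mathbf 1^T)V^T,$$

where $Q$ is Haar distributed. The column sums of $Z$ are at most $1/8$ and its row sums are at most $h/8$. Since $|Q_{ij}|^2$ has the distribution Beta$(1,k-1)$,

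$$\mathbb P(|Q_{ij}|>\beta)\le\exp\big(-(k-1)\beta^2\big)=k^{-4}.$$

So with probability at least $1-k^{-2}\ge63/64$ we have $|E_{ij}|\le Z_{ij}$ for all $i,j$.

Define $\rho\in(0,1)$ by $(1-\rho)/\sqrt\rho=\mu/s$, and let $z=(I-\rho Q)^{-1}e$. Then

$$(I-\rho Q)(I-\rho Q^*)=\rho s^{-2}(\mu^2I+EE^*).\tag{5.9}$$

The solution of (3.1) satisfies $(\mu^2I+EE^*)u=\mu e$ and $\mu V^Tv=s(I-Q^*)u$. Therefore

$$\rho\mu s^{-2}z=(I-\rho Q^*)u=(1-\rho)\big(u+\sqrt\rho\,V^Tv\big).$$

By (5.9) and $E^*u=\mu v$, the norm of this vector is $(1-\rho)\|(u,v)\|$. The map $(u,v)\mapsto u+\sqrt\rho\,V^Tv$ has norm at most $\sqrt2$. So relative error $\varepsilon$ for $(u,v)$ yields relative error $\sqrt2\,\varepsilon$ for $z$.

Suppose a randomized method attains accuracy $\varepsilon\le1/\sqrt2$ with $N$ products. Apply Lemma 1 and fix a suitable value of its random seed. We obtain a deterministic method that uses $N$ products with $Q$ or $Q^*$ and satisfies $\|\hat z-z\|\le\sqrt2\,\varepsilon\|z\|$ with probability at least $\frac23\cdot\frac{63}{64}>\frac12$.

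From $\mu/s\ge1/N$ we get $1-\rho\ge1/(2N)$. Expanding $z=\sum_j\rho^jQ^je$ and using invariance under $Q\mapsto\zeta Q$, we find

$$\mathbb E\|z\|^2=(1-\rho^2)^{-1}\le2N.$$

Thus $\|z\|^2\le8N$ with probability at least $3/4$. Replace $\hat z$ by its projection on the ball of radius $\sqrt{8N}$ about zero, and put $Y=\|z-\hat z\|^2/(8N)$. Then $Y\le2\varepsilon^2$ with probability at least $1/4$, and $\mathbb EY\le5/2$. Using $\max\{\ln Y,0\}\le\exp(-1)Y$ and Lemma 3, we obtain

$$8N\ln\rho-2-\ln8\le\mathbb E\ln Y\le\tfrac14\ln(2\varepsilon^2)+1.$$

Hence $\varepsilon\ge C^{-1}\rho^{16N}$. Finally,

$$\rho^{-1/2}\le1+\mu/s\le(1+1/N)(1+\mu/s_0),\qquad1/s_0\le CN\sqrt{(\ln n)/n},$$

and (5.8) follows. □

## 6. Matching methods and the complexity of NIOE

The method below keeps a known model $\hat A$ of $A$. Each step either reduces the distance to $y^*$ or improves the model. This alternative, with the Frobenius norm as a potential, is the "smooth-until-proven-guilty" principle of [8]. The predictor and corrector follow the extragradient schemes of [19], [20] (see also [7], where such a scheme is combined with a learned Jacobian).

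Let $\Delta=A-\hat A$, and let $\hat g$ be the operator in (1.1) with $\hat A$ in place of $A$. Then $g=\hat g+R$, where

$$R(x;\lambda)=(-\Delta^T\lambda;\ \Delta x).$$

Fix a step length $\tau>0$ and put $\nu=1+2\tau\gamma$. A step from $y\in\Omega$ has two phases.

The predictor phase computes $Ry$ and forms the operator $G(z)=y-z+\tau(\hat g(z)+Ry)$. It finds $\hat y\in\Omega$ and $\xi\in\mathbb R^{2n}$ such that

$$(G(\hat y)+\xi,\ z-\hat y)\le0\quad\forall z\in\Omega,\qquad\|\xi\|\le\tfrac12\|\hat y-y\|.\tag{6.1}$$

This takes finitely many projections and no further products with $A$ (see the Appendix).

The corrector phase computes $Rd$ for $d=\hat y-y=(d_x;d_\lambda)$. If $\tau\|Rd\|\le\frac12\|d\|$, the step is **accepted** and $y$ is replaced by

$$y^+=\big[\hat y+\nu^{-1}(\tau Rd-\xi)\big]_+.\tag{6.2}$$

Otherwise $\|\Delta d_x\|>\|d_x\|/(2\tau)$ or $\|\Delta^Td_\lambda\|>\|d_\lambda\|/(2\tau)$. We then keep $y$, choose one inequality that holds, and add to $\hat A$ the corresponding matrix

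$$\frac{(\Delta d_x)d_x^T}{\|d_x\|^2}\qquad\text{or}\qquad\frac{d_\lambda(\Delta^Td_\lambda)^T}{\|d_\lambda\|^2}.\tag{6.3}$$

Each step uses four products.

**Lemma 4.** *An accepted step gives $\|y^+-y^*\|^2\le\nu^{-1}\|y-y^*\|^2$. If initially $\|\Delta\|_F\le\Phi$ and $\tau=\sqrt{m/8}\,\Phi^{-1}$, then $m$ steps give accuracy*

$$\big(1+\gamma\sqrt{m/2}\ \Phi^{-1}\big)^{-m/4}.\tag{6.4}$$

**Proof.** Put $\eta=\tau Rd-\xi$ and $q=\hat y-y^*$. In an accepted step $\|\eta\|\le\|d\|$. We have $G(\hat y)+\xi=\tau g(\hat y)-d-\eta$. Taking $z=y^*$ in (6.1) and using (2.2), we get

$$(d+\eta,q)+\tau\gamma\|q\|^2\le0.$$

Consequently

$$\|y-y^*\|^2=\|q-d\|^2\ge\nu\|q\|^2+2(\eta,q)+\|\eta\|^2\ge\nu\|q+\nu^{-1}\eta\|^2\ge\nu\|y^+-y^*\|^2.$$

An update (6.3) multiplies $\Delta$ on one side by an orthogonal projector and decreases $\|\Delta\|_F^2$ by more than $1/(4\tau^2)$. So there are at most $4\tau^2\Phi^2=m/2$ updates. At least $m/2$ steps are accepted, which gives (6.4). □

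**Theorem 5.** *For $N\ge5$,*

$$\varepsilon_N^{\rm pr}\le\big(1+C^{-1}\gamma\sqrt{N/n}\big)^{-N/36},\tag{6.5}$$

$$\varepsilon_N^{\rm det}(r)\le\Big(1+C^{-1}\gamma\max\Big\{\frac1{\sqrt r},\frac N{\sqrt{n\ln n}}\Big\}\Big)^{-N/36}.\tag{6.6}$$

**Proof.** Let $m=\lfloor N/5\rfloor\ge N/9$.

For (6.5), start with $\hat A=0$. Each column of $A$ has norm at most one, so Lemma 4 applies with $\Phi=\sqrt n$. By (6.3), a product with $\hat A$ or $\hat A^T$ is a linear combination of vectors computed earlier. Thus the method is of projection type.

For the first term in (6.6), note that (2.1) gives $\|A\|\le\sqrt r$. With $\hat A=0$ and $\tau=1/(2\sqrt r)$ every step is accepted, and $m$ steps give accuracy $(1+\gamma/\sqrt r)^{-m/2}$.

For the second term we may assume $m\le n$, since $n$ products reveal $A$. Use $m$ products with $A^T$ to compute $\Psi A$, where $\Psi$ is the matrix of Theorem 1. For each column $a_j$ of $A$, find by linear programming a vector $\hat a_j$ with

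$$\hat a_j\ge0,\qquad(\mathbf 1,\hat a_j)\le1,\qquad\Psi\hat a_j=\Psi a_j.$$

Such a vector exists, because $a_j$ is one. Take these vectors as the columns of $\hat A$. Each difference $a_j-\hat a_j$ lies in the kernel of $\Psi$ and has $\ell_1$ norm at most $2$. Hence

$$\|A-\hat A\|_F\le\Phi:=C\sqrt{(n\ln n)/m}.$$

Now $m$ steps, which use $4m$ more products, give the required bound by Lemma 4. □

Let $\mathcal N^{\rm pr}$, $\mathcal N^{\rm det}(r)$ and $\mathcal N^{\rm ran}$ be the least numbers $N\ge1$ of products with which the respective methods guarantee accuracy $\varepsilon$.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $n\ge2$, $0<\gamma\le1$, $0<\varepsilon\le\varepsilon_0$ and $K=\gamma^{-1}\ln\varepsilon^{-1}$.*

*(1) If $K\le\sqrt n$, then*

$$C^{-1}n^{1/3}K^{2/3}\le\mathcal N^{\rm pr}\le Cn^{1/3}K^{2/3},$$

$$C^{-1}n^{1/4}K^{1/2}\le\mathcal N^{\rm det}(n)\le C(n\ln n)^{1/4}K^{1/2},$$

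$$C^{-1}(n/\ln n)^{1/4}K^{1/2}\le\mathcal N^{\rm ran}\le C(n\ln n)^{1/4}K^{1/2}.$$

*(2) If $\ln\varepsilon^{-1}\le\sqrt n/\gamma$ and $1\le r\le n$, then $\mathcal N^{\rm det}(r)$ is within a factor $C\sqrt{\ln n}$ of*

$$\min\{\sqrt r\,K,\ n^{1/4}K^{1/2},\ n\}.$$

**Proof.** Take logarithms in Theorems 2, 3 and 4 and use $\ln(1+x)\le x$. For small $\varepsilon_0$ the additive constants are absorbed by $\ln\varepsilon^{-1}$. In case (1), a successful method must satisfy, respectively,

$$K\le CN^{3/2}n^{-1/2},\qquad K\le CN^2n^{-1/2},\qquad K\le CN^2\sqrt{(\ln n)/n}.$$

In case (2) it must satisfy $K\le CNb_N\sqrt{\ln n}$. These inequalities give the lower bounds. If $N$ exceeds the range of the theorem being used, the claimed lower bound holds already.

For the upper bounds apply $\ln(1+x)\ge\frac12\min\{x,1\}$ in Theorem 5. The case $x>1$ is covered because, under the stated assumptions, each of $n^{1/3}K^{2/3}$, $n^{1/4}K^{1/2}$ and $\sqrt r\,K$ is at least $\ln\varepsilon^{-1}$ wherever it is used. The bound $n$ is obtained by reading $A$ column by column. □

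**Remark 1.** All our hard matrices have column sums at most $1/2$. For them the Neumann series solves both classical IO systems, $(I-A)x=c$ and $(I-A)^T\lambda=q$, to relative Euclidean error $\varepsilon$ with $O(\ln(n/\varepsilon))$ products. On the same matrices, affine dependence of cost and consumption raises the number of products from logarithmic to polynomial in $n$.

**Remark 2.** Take $r=1$ and fix $\varepsilon\le\varepsilon_0$. By Theorem 6(2), up to logarithms, deterministic methods need $K$ products for $K\le\sqrt n$ and $n^{1/4}K^{1/2}$ products for $\sqrt n\le K\le n^{3/2}$. So the exponent $1/4$ also appears when both the row and the column sums are at most one.

## 7. Appendix

We show how to satisfy (6.1). Let $L_0$ be a Lipschitz constant of $p$ and $c$. The operator $-G$ is strongly monotone with modulus $1$, and its Lipschitz constant is at most

$$L_1=1+\tau(L_0+1+\|\hat A\|).$$

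Let $z^*$ solve the VI on $\Omega$ with operator $G$. The proof of [17, Theorem 7] uses only strong monotonicity and the Lipschitz condition. So $O(L_1\ln(2L_1))$ EPG steps for this VI, started at $y$, give a point $z'\in\Omega$ with

$$\|z'-z^*\|\le\frac{\|y-z^*\|}{14L_1^2}.$$

Put

$$\hat y=[z'+G(z')]_+,\qquad\xi=z'-\hat y+G(z')-G(\hat y).$$

The first condition in (6.1) is the defining inequality of the projection. Since $z^*=[z^*+G(z^*)]_+$, we have $\|\hat y-z^*\|\le2L_1\|z'-z^*\|$. It follows that

$$\|\xi\|\le6L_1^2\|z'-z^*\|\le\tfrac37\|y-z^*\|,\qquad\|\hat y-y\|\ge\tfrac67\|y-z^*\|.$$

This gives the second condition.

In all our methods $\|\Delta\|_F\le2\sqrt n$ throughout, so $\|\hat A\|\le3\sqrt n$. Suppose that $\gamma$ and $\varepsilon$ are fixed and $L_0=O(\sqrt n)$, as in [17]. The method with probing then has $m=\Theta((n\ln n)^{1/4})$ and $\tau=\Theta(1/m)$. It evaluates $p$ and $c$ a total of $O(\sqrt n\ln n)$ times, which is within a logarithmic factor of the EPG bound.

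## 8. Concluding remarks

For fixed $\gamma$ and fixed small $\varepsilon$, the $\sqrt n$ products of the EPG bound can be reduced to order $n^{1/3}$ by projection type methods, and no further. Arbitrary methods can reduce them to $n^{1/4}$ up to logarithms, and no further.

The gap comes from the choice of the vectors that are multiplied. A projection type method can be forced to discover the technology one link at a time. Probing prices collect information about all columns at once.

Two questions remain open.

First, the bounds of Theorem 6(1) for arbitrary methods differ by $(\ln n)^{1/4}$ in the deterministic case and by $(\ln n)^{1/2}$ in the randomized case. We do not know the exact powers of the logarithm.

Second, our fastest method uses the non-explicit matrix $\Psi$, solves $n$ linear programs, and multiplies vectors by the model $\hat A$. We have not shown that it saves running time, and it would be useful to know when it does.

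## References

[1] Ahmadinejad A., Jambulapati A., Saberi A., Sidford A., Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. arXiv:1810.02348 (2018). (Background on the classical IO systems with access to the entries of $A$.)

[2] Amsel N., Chen T., Keles F. D., Halikias D., Musco C., Musco C., Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379 (2024)

[3] Braverman M., Hazan E., Simchowitz M., Woodworth B., The gradient complexity of linear regression. *Conference on Learning Theory* (2020)

[4] Chen C., Epperly E., Mahoney M., Meyer R., Urschel J., A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)

[5] Dereziński M., Epperly E., Meyer R., The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

[6] Garnaev A., Gluskin E., The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1048-1052 (1984)

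[7] Jiang R., Mokhtari A., Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint (2024)

[8] Karmarkar I., O'Carroll L., Sidford A., Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426 (2025)

[9] Karmarkar I., O'Carroll L., Sidford A., Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)

[10] Kashin B., Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334-351 (1977)

[11] Kornowski G., Shamir O., The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *Conference on Learning Theory* (2025)

[12] Korpelevich G., Extragradient method for finding saddle points and other problems. *Matecon* 12, 747-756 (1976)

[13] Liu Y., Zhao H., Xu Y., Yue P., Fang C., Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)

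[14] Musco C., Ramesh I., Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179 (2026)

[15] Nemirovsky A., Information-based complexity of linear operator equations. *Journal of Complexity* 8, 153-175 (1992)

[16] Ouyang Y., Xu Y., Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* 185, 1-35 (2021)

[17] Polyak R., Nonlinear Input-Output Equilibrium.

[18] Shamir O., A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)

[19] Solodov M., Svaiter B., A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis* 7, 323-345 (1999)

[20] Tseng P., A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization* 38, 431-446 (2000)

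[21] Wu W., Fang C., Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026)
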